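\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}
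\title{Filtering Unknown Stable Non-Linear Systems in Gaussian Noise: An Almost Linear-Time Filter and a Conditional Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counter-adversarial systems lead to filtering problems in which both the state transition and the observation function are unknown. We ask how close an efficient filter can then come to the optimal Bayesian filter. We consider stable systems of fixed dimension with non-degenerate Gaussian noises, a known measurement noise covariance, and arbitrary measurable non-linearities of linear growth. Regret is the excess squared error in estimating the noise-free output, summed over $T$ steps of one trajectory. We construct a Gaussian-sum filter that uses $T^{1+o(1)}$ operations and has regret $\exp(O(\log^{1-\alpha}T))$, where $1/\alpha$ is linear in the dimensions. We then show that this form of regret is forced by computation. If learning sparse parities with noise is subexponentially hard, then in all sufficiently large fixed dimensions every polynomial-time filter has regret at least $\exp(\log^{\nu}T)$ for some $\nu>0$, on systems for which an unrestricted filter has polylogarithmic regret. Under this hypothesis, the best polynomial-time regret for input-free systems whose state and output have large dimension $n$ is $\exp(\log^{1-\Theta(1/n)}T)$. The filter also serves as an inverse filter against unknown stable forward filters that have a constant gain of full row rank or a Gaussian dither in their memory, when the sensor is linear in known features.
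\end{abstract}

\section{Introduction}
In inverse cognition, an adversary tracks a defender, and the defender infers the adversary's estimate from its actions \cite{kr}. The inverse filters of \cite{kr} require the model and the adversary's forward filter to be known. To remove this requirement, Singh, Chattopadhyay and Mishra \cite[Sec.~V]{scm} considered a state-space model with Gaussian noises in which the transition function $f$ and the observation function $h$ are both unknown. Their reproducing kernel Hilbert space-based extended Kalman filter (RKHS-EKF) fits $f$ and $h$ by an approximate online expectation maximization, and either agent may use it. It is supported by simulations but has no guarantee. This leaves a basic question. How much accuracy must a computationally efficient filter lose because it does not know the non-linear model?

For linear systems, efficient predictors have polylogarithmic regret against the Kalman filter \cite{tsiamis,ghai,slip}. For non-linear systems, \cite{ziemann} gives non-parametric rates when the state is observed, and \cite{dogariu} predicts noise-free non-expansive systems with a loss governed by the conditioning of a linear observer. The closest work is that of Han, Jiang and Wu \cite{hjw} on hidden Markov models (HMMs) with $a$ states and $b$ symbols. Their optimal predictor takes time $T^{O(a^2+ab)}$, which is not polynomial if a continuous model is discretized more finely as $T$ grows. Their polynomial-time predictor, like that of \cite{sharan}, has a per-step risk that decays only logarithmically in $T$.

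Hardness results for HMMs store a noisy parity or a similar constraint in a growing set of perfectly separated states \cite{kearns,mossel,sharan,hjw}. They do not apply directly to the model of \cite{scm} in fixed dimension. There, Gaussian noise blurs every transition, and a stable system remembers only $O(\log T)$ steps.

We answer the question for stable systems of fixed dimension with non-degenerate Gaussian noises and known measurement noise covariance. The contributions are as follows.\\
\textbf{1) An almost linear-time filter.} Without any continuity, observability or identifiability assumption, we estimate $h(\x_k)$ with average excess mean-squared error (MSE) $T^{-1+o(1)}$, at an amortized cost of $T^{o(1)}$ operations per step (Theorem~\ref{thm:upper}). We do not estimate $f$ or $h$. Instead, we show that the unnormalized filters of all the systems lie close to one explicit linear space of dimension $T^{o(1)}$, in which learning is a convex problem.\\
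\textbf{2) A computational barrier.} We show that a filter with small regret distinguishes noisy sparse parities from random signs. If that task is subexponentially hard and the dimensions are large enough, polynomial-time filters have regret at least $\exp(\log^{\nu}T)$ on systems where polylogarithmic regret is statistically attainable (Theorem~\ref{thm:lower}). Both the upper and the lower exponent approach one at a rate inversely proportional to the dimension (Corollary~\ref{cor:order}). The main step is a decoder that cancels the cross-talk of Gaussian process noise exactly.\\
\textbf{3) Unknown forward filters.} The upper bound also holds against the optimal inverse filter for two non-parametric classes of stable forward filters, when the sensor is linear in known features (Corollary~\ref{cor:inverse}).

Section~\ref{sec:model} states the model, Section~\ref{sec:filter} constructs the filter, and Section~\ref{sec:regret} gives the regret bounds. We conclude in Section~\ref{sec:summary}. The longer proofs are in the appendices.

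We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\x\|_{\mathbf{A}}^2=\x^{\top}\mathbf{A}\x$, and $[\x]_i$ for the $i$-th component of $\x$. The density of $\mathcal{N}(\mathbf{0},\bQ)$ is $\gamma(\cdot,\bQ)$. Total variation distance is abbreviated TV, and $\mathsf{H}^2(\pi,\pi')=\int(\sqrt{\pi}-\sqrt{\pi'})^2$. Throughout, $L=\log T$ and $T$ is sufficiently large. Positive constants $c,C$ may change between occurrences. They depend only on the dimensions and on the bounds $\rho,B$ below.

\section{Desiderata for Filtering with an Unknown Model}\label{sec:model}
The hidden state $\x_k\in\RR^n$ and the measurement $\y_k\in\RR^p$ satisfy
\begin{align}
\x_k=f(\x_{k-1})+\bG\bxi_k+\w_k,\qquad \y_k=h(\x_k)+\vv_k,\qquad k\geq1.\label{eq:model}
\end{align}
The noises $\w_k\sim\mathcal{N}(\mathbf{0},\bQ)$ and $\vv_k\sim\mathcal{N}(\mathbf{0},\bR)$ are white and mutually independent. The input $\bxi_k\in\RR^q$ is observed. The case $q=0$ is the model of \cite[Sec.~V]{scm}. In inverse filtering, the input carries the defender's own state. Fix $\rho\in(0,1)$ and $B\geq2$, and let $\Theta$ be the class of systems that satisfy the following assumptions.\\
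\textit{A1)} The functions $f$ and $h$ are Borel, $\x_0$ is deterministic, and
\begin{align*}
\|f(\x)\|\leq\rho\|\x\|+B,\quad \|h(\x)\|\leq B(1+\|\x\|),\quad \|\bG\|,\|\x_0\|\leq B,\quad B^{-1}\bI\preceq\bQ,\bR\preceq B\bI.
\end{align*}
\textit{A2)} The input is $\bxi_k=\beta(\bze_k)$, where $\bze_k=f'(\bze_{k-1})+\w'_k$ has fixed dimension and $\w'_k$ is an independent white Gaussian noise. The quantities $f',\beta,\mathrm{Cov}(\w'_k),\bze_0$ satisfy the conditions imposed on $f,h,\bQ,\x_0$, respectively.

Stability means only the bound on $f$ in A1. In particular, $f$ need not be contractive or continuous. A filter knows the dimensions, $\rho$, $B$, $\bR$ and the horizon $T$. At time $k$ it uses $\y_{1:k}$, $\bxi_{1:k}$ and independent randomness to produce an estimate $\hat{\bet}_k$ of $\bet_k=h(\x_k)$. The optimal filter knows the system and returns $\bet^*_k=\E[\bet_k|\y_{1:k},\bxi_{1:k}]$. The regret is
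\begin{align*}
\Reg=\sum_{k=1}^T\left(\E\|\hat{\bet}_k-\bet_k\|^2-\E\|\bet_k^*-\bet_k\|^2\right)=\sum_{k=1}^T\E\|\hat{\bet}_k-\bet^*_k\|^2.
\end{align*}
Running time counts real arithmetic operations, comparisons, evaluations of $\exp$, $\log$ and square roots, and uniform or Gaussian random draws.

\begin{remark}
If $h$ is a known injective linear map, estimating $\bet_k$ is equivalent to estimating $\x_k$. If $h$ is unknown, the data do not determine the coordinates of $\x_k$. Knowledge of $\bR$ cannot be dropped either: for $f=0$, $\bG=\mathbf{0}$ and $h(\x)=\x$, the data determine only $\bQ+\bR$.
\end{remark}

\section{A Universal Gaussian-Sum Filter}\label{sec:filter}
\subsection{Features}
Let $m=\lceil A'L\rceil$ and $\ell=2m+1$. The constants $A'$ and $A$ of this section are fixed in Appendix~\ref{app:upper}. The filter predicts $\y_k$ from the window $\oo_k=(\bxi_{k-2m:k},\y_{k-m:k-1})$. Write a generic window as $\oo=(\bxi_{1:\ell},\y_{m+1:2m})$, and put
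\begin{align*}
\mathcal{O}=\{\oo:\|\oo\|^2\leq Am\},\qquad \mathcal{G}=\Big\{\x_{1:\ell}:\sum_{k=1}^{\ell}\|\x_k\|^2\leq Am\Big\},\qquad \alpha=\frac{1}{4n+4p+2q+2}.
\end{align*}
For a Borel function $\phi:\RR^n\to[0,1]$, the truncated unnormalized filter started at $\x_0=\mathbf{0}$ is
\begin{align}
\sigma_\phi(\oo)=\int_{\mathcal{G}}\phi(\x_\ell)\prod_{k=1}^{\ell}\gamma(\x_k-f(\x_{k-1})-\bG\bxi_k,\bQ)\prod_{k=m+1}^{2m}\gamma(\y_k-h(\x_k),\bR)\,d\x_{1:\ell}.\label{eq:sigma}
\end{align}
The density $\mu$ and the map $\bm{\Psi}$ in the next two lemmas depend only on what the filter knows.

\begin{lemma}[Reference density]\label{lem:mu}
There are a number $1\leq M\leq\exp(Cm^{1-\alpha})$ and a positive conditional density $\mu(\oo)=\mu(\y_{m+1:2m}|\bxi_{1:\ell})$ that can be evaluated and sampled in $M$ operations, such that $\mu\geq e^{-Cm}$ and $\sigma_1\leq M\mu$ on $\mathcal{O}$ for every system in $\Theta$.
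\end{lemma}

\begin{lemma}[Universal features]\label{lem:features}
There is a map $\bm{\Psi}:\mathcal{O}\to\RR^N$, with $N\leq\exp(Cm^{1-\alpha})$ and $\|\bm{\Psi}\|_1\leq e^{Cm}$, that can be evaluated in $\exp(Cm^{1-\alpha})$ operations and has the following property. For every system in $\Theta$ and every $\phi$, there is a vector $\cc$ with $\|\cc\|_\infty\leq m^{Cm}$ such that $|\sigma_\phi-\cc^{\top}\bm{\Psi}|\leq T^{-8}\mu$ on $\mathcal{O}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:features} for both lemmas.
\end{proof}

Lemma~\ref{lem:features} holds because the same $f$ and $h$ act at every time step. Grouping terms by this symmetry is a continuous analogue of the use of transition counts in \cite{hjw}. The resulting count is a partition number, as in \cite{csiszar}. Related width bounds for holomorphic maps appear in \cite{cohen}.

\subsection{Parameter learning}
Let $\mm_1,\ldots,\mm_J$ be the points of $L^{-1}\mathbb{Z}^p$ of norm at most $L$, so that $J\leq CL^{2p}$. Put $\bm{\Phi}(\oo)=(1,\bm{\Psi}(\oo)/\mu(\oo))$ on $\mathcal{O}$ and $\bm{\Phi}(\oo)=(1,\mathbf{0})$ elsewhere. Let $\tau=T^{-7}$. For a coefficient matrix $\bC=[\cc_1,\ldots,\cc_J]$, let $W_j(\oo)$ be $\cc_j^{\top}\bm{\Phi}(\oo)$ clipped to $[\tau,2M]$, and define
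\begin{align*}
\Lambda_{\bC}(\oo,\y)=\sum_{j=1}^JW_j(\oo)\gamma(\y-\mm_j,\bR/2),\qquad \overline{\Lambda}_{\bC}(\oo)=\sum_{j=1}^JW_j(\oo).
\end{align*}
We train on the pairs $(\oo_{k_i},\y_{k_i})$ with $k_i=i(3m+1)$ and $1\leq i\leq S$. For each $i$, form an artificial window $\widetilde{\oo}_i$ by keeping the inputs of $\oo_{k_i}$ and drawing its measurements from $\mu$. Consider the density-ratio loss (cf.\ \cite{nwj})
\begin{align}
\mathcal{L}(\bC)=\frac1S\sum_{i=1}^S\left(\overline{\Lambda}_{\bC}(\widetilde{\oo}_i)-\log\Lambda_{\bC}(\oo_{k_i},\y_{k_i})\right).\label{eq:loss}
\end{align}
Let $\mathcal{P}$ be the polytope of matrices whose entries are at most $e^{m^2}$ in absolute value and for which every $\cc_j^{\top}\bm{\Phi}$ lies in $[\tau,2M]$ at all $2S$ windows. No clipping occurs in \eqref{eq:loss} on $\mathcal{P}$, so $\mathcal{L}$ is convex there.

\subsection{Recursion}
Given a fitted matrix $\hat{\bC}$, the predicted measurement density is the Gaussian sum $\hat{\pi}_k=\Lambda_{\hat{\bC}}(\oo_k,\cdot)/\overline{\Lambda}_{\hat{\bC}}(\oo_k)$. The update is Tweedie's formula, regularized as in \cite{jz,sg}:
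\begin{align}
\hat{\bet}_k=\y_k+\bR\,\frac{\nabla\hat{\pi}_k(\y_k)}{\max\{\hat{\pi}_k(\y_k),T^{-4}\}}.\label{eq:update}
\end{align}

\begin{algorithm}
\caption{Universal Gaussian-sum filter at time $k$}\label{alg}
\begin{algorithmic}[1]
\If{$k<2(3m+1)$} \Return $\hat{\bet}_k=\y_k$.
\EndIf
\State Let $S$ be the largest power of two with $(S+1)(3m+1)\leq k$.
\If{$S$ has a new value} find $\hat{\bC}\in\mathcal{P}$ with $\mathcal{L}(\hat{\bC})\leq\min_{\mathcal{P}}\mathcal{L}+1/T$ by the ellipsoid method.
\EndIf
\State Compute $\bm{\Phi}(\oo_k)$ and $\hat{\pi}_k$.
\State \Return $\hat{\bet}_k$ from \eqref{eq:update}.
\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}\label{sec:regret}
\subsection{Forward filter}
\begin{theorem}[Subpolynomial regret in almost linear time]\label{thm:upper}
For every system that satisfies A1 and A2, Algorithm~\ref{alg} uses at most $T\exp(CL^{1-\alpha})$ operations in total and has
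\begin{align}
\Reg\leq\exp(CL^{1-\alpha}),\qquad \alpha=\frac{1}{4n+4p+2q+2}.\label{eq:upper}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Inverse filter}
Let the defender's state $\bze_k$ satisfy A2, with $\beta$ known. The adversary measures $\z_k=\mathbf{H}\beta(\bze_k)+\mathbf{n}_k$ and computes an estimate $\hat{\x}_k$. The defender observes $\bze_k$ and $\mathbf{a}_k=g(\hat{\x}_k)+\bm{\epsilon}_k$. Consider two classes of forward filters.\\
\textit{F1) Constant gain:} $\hat{\x}_k=\psi(\hat{\x}_{k-1})+\mathbf{K}\z_k$, where $\|\psi(\x)\|\leq\rho\|\x\|+B$ and $\mathbf{K}$ has full row rank.\\
\textit{F2) Dithered memory:} $\hat{\x}_k=\psi_1(\uu_k,\z_k)$ and $\uu_{k+1}=\psi_2(\uu_k,\z_k)+\mathbf{d}_k$, where $\|\psi_2(\uu,\z)\|\leq\rho\|\uu\|+B(1+\|\z\|)$.

All the maps are Borel, $g$ and $\psi_1$ have linear growth, and the initial conditions are deterministic. The noises $\mathbf{n}_k,\bm{\epsilon}_k,\mathbf{d}_k$ are white, non-degenerate, centered Gaussian, and independent of each other and of the defender's state.

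\begin{corollary}[Inverse filtering with an unknown forward filter]\label{cor:inverse}
Let the forward filter be of type F1 or F2. Suppose that the defender knows $\mathrm{Cov}(\bm{\epsilon}_k)$, the dimensions, and bounds on the growth constants, initial conditions, $\|\mathbf{H}\|$, and the extreme singular values of $\mathbf{K}$ and of the covariances. It need not know the forward filter, $\mathbf{H}$ or $g$. Then Algorithm~\ref{alg} estimates $g(\hat{\x}_k)$ in $T^{1+o(1)}$ operations, with regret of the form \eqref{eq:upper} against the optimal inverse filter $\E[g(\hat{\x}_k)|\bze_{1:k},\mathbf{a}_{1:k}]$. If $g$ is a known injective linear map, the same holds for $\hat{\x}_k$.
\end{corollary}
\begin{proof}
Use $\mathbf{a}_k$ as the measurement and $\beta(\bze_k)$ as the input. For F1, the state $\hat{\x}_k$ satisfies \eqref{eq:model} with $f=\psi$, $\bG=\mathbf{K}\mathbf{H}$ and $\bQ=\mathbf{K}\mathrm{Cov}(\mathbf{n}_k)\mathbf{K}^{\top}$. For F2, use the state $(\uu_k,\lambda\z_k)$ with $\rho^2+B^2/\lambda^2<1$. In both cases A1 holds with enlarged constants. The optimal inverse filter depends on $\bze_{1:k}$ only through the inputs, so Theorem~\ref{thm:upper} applies. For the last claim, apply a left inverse of $g$.
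\end{proof}

\begin{remark}
The corollary does not cover an undithered EKF that propagates its covariance matrix, because that part of its memory receives no additive noise.
\end{remark}

\subsection{Computational limit}
In the $t$-sparse learning parity with noise (LPN) problem, a secret $(s_1,\ldots,s_d)$ is uniform on $\{\pm1\}^d$. A sample consists of independent uniform indices $i_1,\ldots,i_t\in\{1,\ldots,d\}$ and a label. A \textit{planted} label equals $s_{i_1}\cdots s_{i_t}$ with probability $3/4$ and has the opposite sign otherwise. A \textit{null} label is an independent fair sign. For $\varepsilon,\delta\in(0,1)$, consider the following hypothesis, in the same model of computation as the filter.

\textit{Hypothesis $H(\varepsilon,\delta)$:} As $d\to\infty$ with $1\leq t\leq d^{\varepsilon}$, every (non-uniform) algorithm that receives at most $d^{\varepsilon t}$ samples and runs in time $\exp(d^{\delta})$ distinguishes planted from null samples with advantage $o(1)$.

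This is an unproved subexponential form of the sparse LPN assumption, which goes back to \cite{feige,alekhnovich}. The attacks known to us need time $\exp(d^{1-O(\varepsilon)})$, so they are consistent with any $\delta<1$ when $\varepsilon$ is small. For constant $t$, see the algorithm of \cite{rrs} and the sum-of-squares lower bounds of \cite{kmow}. A related assumption with growing sparsity is used in \cite{ar}.

\begin{theorem}[Regret of polynomial-time filters]\label{thm:lower}
Assume $H(\varepsilon,\delta)$, and let $n\geq2$ and $p>2/\delta$. Let $\nu\in(0,1)$ satisfy
\begin{align}
\max\left\{\frac{2\nu}{n-1},\ \frac{2\nu+2\max\{1/\delta,\nu/\varepsilon\}}{p}\right\}<1-\nu,\label{eq:nu}
\end{align}
as every small enough $\nu$ does. There are finite families $\Theta_T\subset\Theta$, within each of which only $f$ varies, with the following properties.\\
\textit{1)} Every polynomial-time filter has $\max_{\Theta_T}\Reg\geq\exp(L^{\nu})$ for all large $T$.\\
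\textit{2)} A filter with unrestricted running time has $\max_{\Theta_T}\Reg\leq L^{O(1)}$.\\
If the hypothesis is assumed only for constant $t$, it still follows that no polynomial-time filter has $\sup_{\Theta}\Reg\leq L^{O(1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $\delta>2/3$, the barrier is already present when $n=2$ and $p=3$. For large dimensions, the two theorems determine the order of the exponent.

\begin{corollary}\label{cor:order}
Assume $H(\varepsilon,\delta)$. Let $q=0$ and $n=p>C_0$, where $C_0=2+2/\min\{\varepsilon,\delta\}$. An almost linear-time filter has worst-case regret at most $\exp(CL^{1-1/(8n+2)})$ on $\Theta$. Every polynomial-time filter has worst-case regret at least $\exp(L^{1-C_0/n})$ for all large $T$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper}, and note that $\nu=1-C_0/n$ satisfies \eqref{eq:nu}.
\end{proof}

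\begin{remark}
Theorem~\ref{thm:lower} applies to the RKHS-EKF with any polynomial-size dictionary, and to any particle or neural filter trained in polynomial time. The underlying reduction (Lemma~\ref{lem:reduction}) is unconditional.
\end{remark}

\section{Summary}\label{sec:summary}
For stable systems of fixed dimension in non-degenerate Gaussian noise with known $\bR$, an almost linear-time filter estimates the noise-free output with average excess MSE $T^{-1+o(1)}$, without knowing the non-linearities. Under the sparse LPN hypothesis and in large enough dimensions, no polynomial-time filter can reduce the factor $T^{o(1)}$ to a polylogarithm. The upper and lower exponents agree only in the order of their distance from one, and the exact exponent remains open. The results are asymptotic. The constants in Algorithm~\ref{alg} are large, and we make no claim about its performance over short horizons.

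\appendices
\section{Proofs of Lemmas~\ref{lem:mu} and \ref{lem:features}}\label{app:features}
\begin{proof}[Proof of Lemma~\ref{lem:mu}]
Put $K=m^{\alpha}$. If $\|\x\|\leq K$, the tag of $\x$ is the pair $(\bar f,\bar h)$ obtained by rounding $(f(\x),h(\x))$ to $K^{-1}\mathbb{Z}^{n+p}$. Otherwise the tag is $*$. Define the tag $\bar{\bxi}$ of an input in the same way, by rounding $\bxi$ itself. The tags lie in known sets of sizes $S_1\leq CK^{2(n+p)}$ and $S_2\leq CK^{2q}$.

In \eqref{eq:sigma}, replace the factors by $\gamma(\x_k-\bar f_{k-1}-\bG\bar{\bxi}_k,\bQ)$ and $\gamma(\y_k-\bar h_k,\bR)$. When a required tag is $*$, use instead the product Cauchy density of $\x_k$ or $\y_k$, respectively. On $\mathcal{G}\times\mathcal{O}$, the norms of all the vectors involved sum to at most $Cm$. Hence the roundings change the logarithm of the product by at most $Cm/K$. There are at most $Cm/K^2$ Cauchy factors, and each is at least $m^{-C}$ times the factor it replaces. Therefore $\sigma_1\leq\exp(Cm^{1-\alpha})\mu'$ on $\mathcal{O}$, where $\mu'$ is the integral of the modified product over all $\x_{1:\ell}$.

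In the modified product, the conditional law of $\x_k$ depends only on the tags of $\x_{k-1}$ and $\bxi_k$. Thus $\mu'$ is the output density of an input-driven HMM with $S_1$ states and known emission densities. For a row $(P_j)$ of its transition table, $\sum_j\lceil mS_1P_j\rceil\leq(m+1)S_1$. The row is therefore at most $1+1/m$ times a probability vector whose entries are multiples of $1/((m+1)S_1)$. Replacing all the rows costs a factor $(1+1/m)^{\ell}\leq e^3$.

The number of such tables and initial states is at most $\exp(CS_1^2S_2\log m)\leq\exp(Cm^{1-2\alpha}\log m)$. Let $\mu$ give weight $1/2$ to the average of their output densities and weight $1/2$ to the standard Gaussian density. Both bounds follow. Each component can be sampled directly and evaluated by the HMM forward recursion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Put $D=2n+p$ and $\z_k=(\x_k,f(\x_k),h(\x_k))\in\RR^D$, and let $\vartheta$ list the entries of $\bQ^{-1}$ and $\bG$. The product in \eqref{eq:sigma} equals $\gamma_0e^F$, where $\gamma_0\leq e^{Cm}$ is a constant and
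\begin{align*}
F=-\frac12\sum_{k=1}^{\ell}\|\x_k-f(\x_{k-1})-\bG\bxi_k\|_{\bQ^{-1}}^2-\frac12\sum_{k=m+1}^{2m}\|\y_k-h(\x_k)\|^2_{\bR^{-1}}.
\end{align*}
We have $|F|\leq Cm$ on $\mathcal{G}\times\mathcal{O}$. The set $\mathcal{G}$ is a ball of radius $\sqrt{Am}$ in dimension $n\ell$, so its volume is at most $e^{Cm}$. Replacing $e^F$ by $P=\sum_{j\leq j_0}F^j/j!$ therefore changes $\sigma_\phi$ by at most $e^{Cm}(Cm/j_0)^{j_0}$. This is at most $T^{-8}\mu$ when $j_0$ is a sufficiently large constant multiple of $m$.

Now regard $\z_0,\ldots,\z_\ell,\vartheta$ as indeterminates. Then $F$ is a cubic polynomial. Its coefficients depend only on $\oo$ and $\bR$, and their absolute values sum to at most $Cm$. Call two monomials equivalent if they differ by a permutation of $\z_1,\ldots,\z_{\ell-1}$. For each equivalence class of degree at most $3j_0$, let the corresponding component of $\bm{\Psi}(\oo)$ be the sum of the coefficients of $P$ over the class. Then $\|\bm{\Psi}\|_1\leq e^{Cm}$.

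The measure $\gamma_0\phi(\x_\ell)1_{\mathcal{G}}\,d\x_{1:\ell}$ is invariant under permutations of $\x_1,\ldots,\x_{\ell-1}$, and every $\z_k$ is the same function of $\x_k$. Equivalent monomials therefore have the same integral. These integrals do not depend on $\oo$ and are bounded by $m^{Cm}$. They form the required vector $\cc$.

A class is determined by the exponents of $\z_0,\z_\ell,\vartheta$, for which there are at most $m^C$ choices, and by a multiset of non-zero vectors of $\mathbb{N}^D$ of total degree at most $3j_0$. For any $u>0$, the number of these multisets is at most
\begin{align*}
e^{3j_0u}\prod_{\mathbf{a}\in\mathbb{N}^D\setminus\{\mathbf{0}\}}\left(1-e^{-u\|\mathbf{a}\|_1}\right)^{-1}=\exp\Big(3j_0u+\sum_{j\geq1}\frac{(1-e^{-ju})^{-D}-1}{j}\Big)\leq\exp(3j_0u+Cu^{-D}).
\end{align*}
Taking $u=m^{-1/(D+1)}$ gives $N\leq\exp(Cm^{D/(D+1)})\leq\exp(Cm^{1-\alpha})$.

To evaluate $\bm{\Psi}$, write $F=\sum_kF_k$, where $F_k$ involves only $\z_{k-1},\z_k,\vartheta$. With one more indeterminate $\iota$, multiply the series $\exp(\iota F_k)$ in order, discarding powers of $\iota$ above $j_0$. After the $k$-th factor, for $k\geq2$, the variable $\z_{k-1}$ never recurs. Move its exponent into the multiset and collect equal terms. The table has at most $\exp(Cm^{1-\alpha})$ entries by the count above, and each factor has at most $m^C$ terms. Setting $\iota=1$ at the end gives $\bm{\Psi}(\oo)$.
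\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Preliminaries}
The \textit{reset system} is \eqref{eq:model} with $\x_0=\mathbf{0}$ and a stationary input process. Let $P^{\circ}$ be the law of $(\oo_\ell,\y_\ell)$ in this system. Put $e_k=1+\|\x_k\|^2+\|\bze_k\|^2+\|\bxi_k\|^2+\|\y_k\|^2$.

\begin{lemma}\label{lem:moments}
The chain $(\x_k,\bze_k)$ has an invariant law. After $j$ steps from $(\x,\bze)$, its TV distance from this law is at most $C(1+\|\x\|+\|\bze\|)e^{-cj}$. For every finite set $I$ of times, $\E\exp(c\sum_{k\in I}e_k)\leq e^{C|I|}$. The last bound also holds if $\x$ is set to zero at a fixed time, and it holds for the reset system.
\end{lemma}
\begin{proof}
Let $\bar{\rho}=(1+\rho)/2$. For a large constant $\lambda$, the function $V=\|\x\|+\lambda\|\bze\|$ has one-step conditional mean at most $\bar{\rho}V+C$. From any fixed sublevel set of $V$, the transition density is bounded below on the unit ball, uniformly over $\Theta$. By Harris' theorem \cite{harris}, these drift and minorization conditions imply the TV bound, with constants that depend only on those in the two conditions.

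Put $\omega_0=1$ and $\omega_j=1+\|\w_j\|+\|\w'_j\|+\|\vv_j\|$. Iterating A1 and A2 gives $\sqrt{e_k}\leq C\sum_{j\leq k}\bar{\rho}^{k-j}\omega_j$. By Cauchy--Schwarz, $\sum_{k\in I}e_k\leq\sum_jb_j\omega_j^2$ with deterministic $0\leq b_j\leq C$ and $\sum_jb_j\leq C|I|$. The $\omega_j$ are independent, and $\E\exp(cb_j\omega_j^2)\leq e^{Cb_j}$ for small $c$. This proves the moment bound. Setting $\x$ to zero preserves these inequalities. Letting the time at which this is done tend to infinity, and using Fatou's lemma, gives the bound for the reset system.
\end{proof}

The next proof swaps two independent copies of a path, a device from the theory of Gibbs measures \cite{berg}. For earlier results on forgetting with unbounded ergodic signals, see \cite{kv}. Let $\pi_k$ be the density of $\y_k$ given $\y_{1:k-1}$ and $\bxi_{1:k}$.

\begin{lemma}\label{lem:forget}
For $k\geq3m+1$, each of the following pairs has expected TV distance at most $Ce^{-cm}$:\\
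\textit{1)} $P^{\circ}$ and the law of $(\oo_k,\y_k)$ given all variables up to time $k-3m-1$;\\
\textit{2)} $\pi_k$ and the law of $\y_k$ given $\oo_k$.
\end{lemma}
\begin{proof}
Fix inputs, positive functions $g_j$, and points $X_0,X'_0$. Let the paths $X_{1:m}$ and $X'_{1:m}$ be independent. Suppose that the first has density proportional to $\prod_{j=1}^m\gamma(X_j-f(X_{j-1})-\bG\bxi_j,\bQ)g_j(X_j)$, and that the second has the same form started at $X'_0$.

Condition on the unordered pairs $\{X_j,X'_j\}$ for $j\geq1$. Order each pair lexicographically, let $\varsigma_j=\pm1$ record which point belongs to $X$, and put $\varsigma_0=1$. The conditional weight is a product whose $j$-th factor depends only on $\varsigma_{j-1}\varsigma_j$. These products are therefore independent signs, and their log-odds are
\begin{align*}
\pm(X_j-X'_j)^{\top}\bQ^{-1}(f(X_{j-1})-f(X'_{j-1})).
\end{align*}
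Call $j$ good if the four points in this expression have norm at most a constant $K$. At a good index, the sign has mean at most $1-c_K$ in absolute value, for some $c_K>0$. The conditional laws of $X_m$ and $X'_m$ have TV distance equal to the absolute conditional mean of $\varsigma_m$. Averaging over the pairs gives
\begin{align}
\mathrm{TV}(\mathrm{Law}(X_m),\mathrm{Law}(X'_m))\leq\E(1-c_K)^{\#\{\text{good }j\}}.\label{eq:swap}
\end{align}
In both applications below, each path unconditionally satisfies the moment bound of Lemma~\ref{lem:moments}. For large $K$, at least $m/2$ indices are then good, except with probability $2e^{-m}$. The average of \eqref{eq:swap} is thus at most $Ce^{-cm}$.

For the first claim, take $g_j=1$. Compare the true path from time $k-2m-1$ with a copy that starts at zero at that time and has the same inputs and fresh noise. By \eqref{eq:swap}, their conditional laws at time $k-m-1$ are close, and the same kernels then generate $\y_{k-m:k}$. By Lemma~\ref{lem:moments}, the conditional law of the inputs in $\oo_k$ is close to the stationary one.

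For the second claim, put $k'=k-m-1$, and draw two independent copies of $\x_{k':k-1}$ given $\oo_k$. They have the required form, with $g_j$ the measurement likelihoods. By \eqref{eq:swap} and convexity, $\mathrm{Law}(\x_{k-1}|\x_{k'},\oo_k)$ and $\mathrm{Law}(\x_{k-1}|\oo_k)$ are within $Ce^{-cm}$ on average. The former law is unchanged by further conditioning on earlier data. Hence $\mathrm{Law}(\x_{k-1}|\y_{1:k-1},\bxi_{1:k})$ is a conditional average of it and satisfies the same bound. Finally, a fixed kernel generates $\y_k$ from $(\x_{k-1},\bxi_k)$.
\end{proof}

\begin{lemma}\label{lem:tweedie}
Let $\hat{\pi}_k$ be a location mixture of $\gamma(\cdot,\bR/2)$, computed from $\y_{1:k-1}$, $\bxi_{1:k}$ and independent randomness. Then \eqref{eq:update} satisfies $\E\|\hat{\bet}_k-\bet_k^*\|^2\leq CL^3\,\E\mathsf{H}^2(\pi_k,\hat{\pi}_k)+C/T$.
\end{lemma}
\begin{proof}
We use \cite[Theorem~E.1]{sg}, which extends \cite[Theorem~3]{jz}. For two location mixtures $\pi,\pi'$ of the standard Gaussian density on $\RR^p$, with $\mathsf{H}=\mathsf{H}(\pi,\pi')$, and for all sufficiently small $\varrho>0$, it gives
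\begin{align*}
\int\left\|\frac{\nabla\pi}{\max\{\pi,\varrho\}}-\frac{\nabla\pi'}{\max\{\pi',\varrho\}}\right\|^2\pi\leq C\max\{|\log\varrho|^3,|\log\mathsf{H}|\}\,\mathsf{H}^2.
\end{align*}
The density $\pi_k$ is a mixture of $\gamma(\cdot,\bR)$, and hence of $\gamma(\cdot,\bR/2)$. After a linear change of variables, the inequality applies to $\pi_k,\hat{\pi}_k$ with $\varrho=T^{-4}$. Its right side is at most $CL^3\mathsf{H}^2+C/T$.

Differentiating the mixture gives $\bet^*_k=\y_k+\bR\nabla\log\pi_k(\y_k)$. Thus $\nabla\log\pi_k(\y_k)$ is a conditional mean of $-\bR^{-1}\vv_k$ and has a bounded fourth moment. Regularizing it changes it by at most $C\,\PP(\pi_k(\y_k)<\varrho)^{1/2}$ in mean square. This probability is at most $C\varrho L^p+\PP(\|\y_k\|>L)\leq T^{-2}$.
\end{proof}

\subsection{Proof of the theorem}
Choose $A$ so that $\PP(\sum_{k=1}^{\ell}e_k>Am)\leq e^{-m}$ in the reset system. Choose $A'$ so that $e^{-m}$ and the bounds of Lemma~\ref{lem:forget} are at most $T^{-8}$. Let $\mathsf{M}$ be the law of a window with stationary inputs and measurements drawn from $\mu$.

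\textit{Step 1: Approximation.} Put $\phi_j(\x)=L^{-p}\gamma(\mm_j-h(\x),\bR/2)\in[0,1]$. We have
\begin{align*}
\gamma(\y-\mm,\bR/2)\gamma(\mm-\bet,\bR/2)=\gamma(\y-\bet,\bR)\,\gamma(\mm-(\y+\bet)/2,\bR/4).
\end{align*}
By Poisson summation, $L^{-p}$ times the sum of the last factor over $\mm\in L^{-1}\mathbb{Z}^p$ is $1+O(e^{-cL^2})$. If $\|\x\|^2\leq Am$, then $\|h(\x)\|\leq C\sqrt{L}$, so the lattice points of norm above $L$ carry mass at most $e^{-cL^2}$. For such $\x$, the function $\sum_j\phi_j(\x)\gamma(\cdot-\mm_j,\bR/2)$ is therefore within $e^{-cL^2}$ of $\gamma(\cdot-h(\x),\bR)$ in integral norm.

Apply Lemma~\ref{lem:features} to each $\phi_j$, and prepend the entry $3\tau$ to the resulting vector. Its inner product with $\bm{\Phi}$ is within $T^{-8}$ of $1_{\mathcal{O}}\sigma_{\phi_j}/\mu+3\tau$. Take these inner products as the weights of a Gaussian sum. With respect to $\mathsf{M}\otimes d\y$, that sum differs from the density of $P^{\circ}$ by at most $e^{-m}+e^{-cL^2}+4J\tau\leq T^{-6}$ in integral norm. Divide the vectors by its total mass, and call the resulting matrix $\bC^*$.

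By Lemma~\ref{lem:mu}, all the unclipped weights of $\bC^*$ lie in $[2\tau,3M/2]$. Thus $\Lambda^*=\Lambda_{\bC^*}$ is the density of a probability law $P^*$ with $\mathrm{TV}(P^*,P^{\circ})\leq T^{-6}$. Since $\|\bm{\Phi}\|_1\leq e^{Cm}$, the polytope $\mathcal{P}$ always contains the cube of half-width $e^{-m^2}$ centered at $\bC^*$.

\textit{Step 2: Estimation.} Define
\begin{align*}
\mathcal{E}(\bC)=\iint\left(\Lambda^*\log\frac{\Lambda^*}{\Lambda_{\bC}}-\Lambda^*+\Lambda_{\bC}\right)d\y\,d\mathsf{M}.
\end{align*}
By Lemma~\ref{lem:forget} and Step~1, the training pairs are jointly within $2T^{-5}$ in TV of an i.i.d.\ sample from $P^*$. Likewise, the artificial windows are within $T^{-5}$ of an i.i.d.\ sample from $\mathsf{M}$. We treat the two samples separately, so their mutual dependence does not matter. For the ideal samples, $\mathcal{L}(\bC)-\mathcal{L}(\bC^*)$ has mean $\mathcal{E}(\bC)$.

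Clipping ensures $|\log(\Lambda_{\bC}/\Lambda^*)|\leq\log(2M/\tau)\leq CL$ and $\overline{\Lambda}_{\bC}\leq2JM$. Hence
\begin{align*}
\int\log^2\frac{\Lambda_{\bC}}{\Lambda^*}\,dP^*\leq CL\,\mathcal{E}(\bC),\qquad \int(\overline{\Lambda}_{\bC}-\overline{\Lambda}_{\bC^*})^2d\mathsf{M}\leq8JM\iint(\sqrt{\Lambda_{\bC}}-\sqrt{\Lambda^*})^2\leq8JM\,\mathcal{E}(\bC).
\end{align*}
The first bound uses $e^u-1-u\geq u^2/(2+|u|)$. The second uses the triangle inequality in $L_2(d\y)$ and $e^u-1-u\geq(e^{u/2}-1)^2$.

Apply Bernstein's inequality to both averages at every point of a grid of mesh $e^{-m^2}$ in the cube of half-width $e^{m^2}$. The grid has at most $\exp(CJNm^2)$ points. Moving to the nearest grid point changes $\mathcal{L}$ and $\mathcal{E}$ by at most $e^{Cm-m^2}\leq1/T$. Consequently, with probability at least $1-T^{-4}$, every matrix in the cube satisfies
\begin{align*}
\mathcal{E}(\bC)\leq2\left(\mathcal{L}(\bC)-\mathcal{L}(\bC^*)\right)+CJ^2MNm^3/S.
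\end{align*}
Because $\bC^*\in\mathcal{P}$, on this event $\mathcal{E}(\hat{\bC})\leq\Gamma/S$, where $\Gamma=\exp(Cm^{1-\alpha})$.

\textit{Step 3: Regret.} Let $\pi^*(\cdot|\oo)$ be the conditional density under $P^*$. If two joint laws are within $u$ in TV, their conditional laws are within $2u$ on average. Both parts of Lemma~\ref{lem:forget} and Step~1 thus give $\E\mathsf{H}^2(\pi_k,\pi^*(\cdot|\oo_k))\leq CT^{-6}$.

By the chain rule, $\mathcal{E}(\bC)$ is at least the $P^*$-average of the Kullback--Leibler divergence of $\pi^*(\cdot|\oo)$ from $\Lambda_{\bC}(\oo,\cdot)/\overline{\Lambda}_{\bC}(\oo)$. It is therefore at least the average of $\mathsf{H}^2$ between them. At time $k$, the matrix $\hat{\bC}$ uses data only up to time $k-3m-1$. Since $\mathsf{H}^2\leq2$, the first part of Lemma~\ref{lem:forget} and Step~2 give $\E\mathsf{H}^2(\pi^*(\cdot|\oo_k),\hat{\pi}_k)\leq\Gamma/S+CT^{-4}$.

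We have $S\geq k/(Cm)$, and the initial steps of Algorithm~\ref{alg} contribute at most $Cm$ to the regret. The triangle inequality and Lemma~\ref{lem:tweedie} now yield $\Reg\leq Cm+CL^3\Gamma m\sum_{k\leq T}1/k$. This proves \eqref{eq:upper}.

\textit{Step 4: Running time.} Lemmas~\ref{lem:mu} and \ref{lem:features} bound the cost of each window by $\exp(Cm^{1-\alpha})$. The ellipsoid method needs a number of iterations polynomial in the dimension, the logarithm of the ratio of outer to inner radius, and the logarithm of the ratio of the oscillation of the objective to the tolerance \cite[Sec.~2.2]{bubeck}. The oscillation is at most $2JM+CL$, so by Step~1 this number is polynomial in $J$, $N$ and $m$. Each iteration costs $O(SJN+J^2N^2)$ operations. The values of $S$ at which we refit sum to at most $T$, which completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
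\subsection{Preliminaries}
As in \cite{kearns,mossel,hjw}, the hidden state will carry a running parity and a counter. The difficulty is that process noise makes the counter skip, which would expose parities of only a few secret signs. The construction below erases the running parity exactly whenever this happens.

\begin{lemma}[Reduction]\label{lem:reduction}
There is an absolute constant $c_1>0$ with the following property. Let $n\geq2$, fix $a\in(0,1/2)$, and put $r=L^a$ and $\Delta=\log L$. Let the positive integers $t,d,K$ depend on $T$ and satisfy
\begin{align}
t=o((r/\Delta)^{n-1}),\qquad td=o((r/\Delta)^p),\qquad tr^2+\log K=o(L),\qquad K\to\infty.\label{eq:parameters}
\end{align}
There is a family of $2^d$ systems in $\Theta$, differing only in $f$, such that any polynomial-time filter with $\Reg\leq c_1K$ on this family yields a test for $t$-sparse LPN in dimension $d$. The test uses $2K$ samples, runs in time $T^{O(1)}$, and has advantage at least $c_1$ when $T$ is large.
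\end{lemma}
\begin{proof}
We write $\negl$ for a quantity that is $O(L^{-j})$ for every fixed $j$, uniformly in all indices. The numbers $t,d,r$ are bounded by powers of $L$, whereas $e^{-c\Delta^2}=\negl$. Take $\bQ=\bI$, $\bR=\bI$, $\x_0=\mathbf{0}$ and zero inputs.

\textit{Step 1: The decoder.} By \eqref{eq:parameters}, there are $\uu_1,\ldots,\uu_{t+1}\in\RR^n$ of norm $r$ such that the points $\pm\uu_j$ are at least $\Delta$ apart. Put $\lambda=2/\rho$, and let $\mathcal{B}_j$ be the unit ball centered at $\lambda\uu_j$. The balls $\pm\mathcal{B}_j$ are disjoint. For a standard Gaussian $\w$, the probabilities
\begin{align*}
\kappa=\PP(\uu_j+\w\in\mathcal{B}_j)=e^{-(\lambda-1)^2r^2/2+O(r)},\qquad \kappa_0=\PP(\w\in\mathcal{B}_j)=e^{-\lambda^2r^2/2+O(r)}
\end{align*}
do not depend on $j$. Both $\kappa$ and $\kappa_0/\kappa$ are $\negl$. If $\x\in\mathcal{B}_l$ and $\uu$ is one of the points $\pm\uu_j$ other than $\uu_l$, then
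\begin{align*}
\frac{\gamma(\x-\uu,\bI)}{\gamma(\x-\uu_l,\bI)}=e^{\x^{\top}(\uu-\uu_l)}\leq e^{-\lambda\|\uu-\uu_l\|^2/2+\|\uu-\uu_l\|}=\negl.
\end{align*}
Define a matrix by $[\bm{\Gamma}]_{jl}=\left(\PP(\uu_j+\w\in\mathcal{B}_l)-\PP(\uu_j+\w\in-\mathcal{B}_l)\right)/\kappa$. Then $\bm{\Gamma}=\bI+\negl$ and $\bm{\Gamma}^{-1}=\bI+\negl$.

The decoder assigns a random \textit{stage} and \textit{sign} to $\x$. If $\x\in\pm\mathcal{B}_l$, then with probability $|[\bm{\Gamma}^{-1}]_{lj}|/2$ it returns stage $j$ and sign $\pm\mathrm{sgn}[\bm{\Gamma}^{-1}]_{lj}$. With the remaining probability, and outside the balls, it returns stage $0$. For $\x=\varsigma\uu_j+\w$ with $\varsigma=\pm1$, and for $j'\geq1$, this gives
\begin{align}
\PP(\text{stage}=j')=\frac{\kappa}{2}\left(1_{j=j'}+\negl\right),\qquad \E[\text{sign}\cdot1_{\text{stage}=j'}]=\varsigma\frac{\kappa}{2}[\bm{\Gamma}\bm{\Gamma}^{-1}]_{jj'}=\varsigma\frac{\kappa}{2}1_{j=j'}.\label{eq:decoder}
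\end{align}
The first probability does not depend on $\varsigma$, and the second identity is exact. For $\x=\w$, each non-zero stage has probability $\kappa_0(1+\negl)$, and the sign is fair given the stage.

\textit{Step 2: The systems.} By \eqref{eq:parameters}, we can choose symbols $\cc_{j,i}\in\RR^p$ for stages $1\leq j\leq t$ and $1\leq i\leq d$, and a symbol $\cc_*$ for stage $t+1$, that are at least $3\Delta$ apart and have norms in $[3\lambda r/2,2\lambda r-1]$. Given $\x$, decode a stage $j$ and a sign $\varsigma$. Independently draw a uniform index $i$ and a sign $e$ with mean $1/2$. With $\mathbf{e}_1$ the first basis vector, set
\begin{align*}
(h(\x),f(\x))=\begin{cases}(\mathbf{0},\mathbf{0}),&j=0,\\ (\cc_{1,i},\ s_i\uu_2),&j=1,\\ (\cc_{j,i},\ \varsigma s_i\uu_{j+1}),&2\leq j\leq t,\\ (\cc_*+\varsigma e\,\mathbf{e}_1,\ \mathbf{0}),&j=t+1.\end{cases}
\end{align*}
The growth bounds of A1 hold because $\|\x\|\geq\lambda r-1$ on the balls and $B\geq2$.

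The randomization can be removed by the Dvoretzky--Wald--Wolfowitz theorem \cite{dww}. It states that, for finitely many finite atomless measures, a randomized rule with finitely many outcomes can be replaced by a measurable deterministic rule that gives every outcome the same mass under each measure. Apply it on each ball to the outcome $(j,\varsigma,i,e)$ and the measures $\mathcal{N}(\mathbf{0},\bI)$ and $\mathcal{N}(\pm\uu_l,\bI)$. These include all possible conditional laws of $\x_k$ given the past, so the law of the outcome process is unchanged. We obtain systems in $\Theta$ in which only $f$ depends on the secret.

\textit{Step 3: Simulation.} The stages form a Markov chain whose law does not depend on the secret. Given the stages, the indices are independent and uniform, and the ratios of each decoded sign to the preceding written sign are independent. By \eqref{eq:decoder}, such a ratio has mean $1-\negl$ if the stage advanced by exactly one, and mean zero otherwise. After stage $0$ or $t+1$, the decoded sign is fair.

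Call an occurrence of the consecutive stages $1,2,\ldots,t+1$ a \textit{word}. At the end of a word, the label $\varsigma e$ is a planted LPN label for the $t$ emitted indices, multiplied by independent signs of known law whose product has mean $1-\negl$. Every other visit to stage $t+1$ ends a maximal run of consecutive stages that began at a stage above $1$ with a fair sign. Its label is an independent fair sign.

We can therefore simulate the output without knowing the secret. Sample the stages, use one LPN sample and the independent signs for each word, fill in all other indices and labels uniformly, and add the measurement noise. The required probabilities are determined by Gaussian integrals over balls in a fixed dimension, and $\kappa,\kappa_0\geq1/T$. Riemann sums give them to accuracy $T^{-3}$ in time $T^{O(1)}$, which changes the simulated law by $o(1)$ in TV.

Put $\omega=\kappa_0(\kappa/2)^t$, and simulate $T'=t+\lceil K/\omega\rceil$ steps. By \eqref{eq:parameters}, $T'\leq T$. By induction on time, the probability of a non-zero stage is at most $4(t+1)\kappa_0$. It follows that each non-zero stage has probability $\kappa_0(1+\negl)$ at every time $k\geq1$. For $k>t$, the event $\mathcal{W}_k$ that a word ends at time $k$ thus has probability $\omega(1+\negl)$.

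Words do not overlap, and the system restarts after each one. Hence $\PP(\mathcal{W}_k\cap\mathcal{W}_{k'})\leq\omega^2(1+\negl)$ for $k\neq k'$. The number $N_w$ of words therefore satisfies $N_w/K\to1$ in mean square. In particular, $2K$ samples suffice with probability $1-o(1)$. The test answers ``null'' if they do not suffice. We analyze the exact simulation with unlimited samples, at a cost of $o(1)$ in the advantage.

\textit{Step 4: Words are visible.} Say that a measurement looks like stage $j$ if it is within $\Delta$ of a symbol of that stage. Let $\mathcal{A}_k$ be the event that $\y_{k-t},\ldots,\y_k$ look like stages $1,\ldots,t+1$. A non-zero stage looks like a different one with probability $\negl$. Stage $0$ looks like a non-zero stage with probability at most $\PP(\|\vv_k\|\geq3\lambda r/2-\Delta)=\kappa_0\cdot\negl$.

The first requirement in $\mathcal{A}_k$ thus has probability at most $\kappa_0(1+\negl)$. By Step~1, each later requirement has probability at most $(\kappa/2)(1+\negl)$ given the entire past. Therefore $\PP(\mathcal{A}_k)\leq\omega(1+\negl)$.

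Conversely, consider the event that $\mathcal{W}_k$ occurs and all $t+1$ measurement noises have norm at most $\Delta-1$. It has probability $\omega(1+\negl)$ and is contained in $\mathcal{A}_k\cap\mathcal{W}_k$. On it, the nearest symbols give the true indices. Consequently, in the expectation of any variable bounded by a power of $L$, we may interchange $1_{\mathcal{A}_k}$ with $1_{\mathcal{W}_k}$, and apparent indices with true indices, at a cost of $o(\omega)$.

\textit{Step 5: The test.} Run the filter on the simulated measurements. Put
\begin{align*}
b_k=[\bet_k-\cc_*]_1,\qquad \theta_k=\tanh([\y_k-\cc_*]_1),\qquad Z=\sum_{t<k\leq T'}1_{\mathcal{W}_k}(b_k-\theta_k)(g_k-\theta_k),
\end{align*}
where $g_k$ is $[\hat{\bet}_k-\cc_*]_1$ clipped to $[-1,1]$. The simulator knows all these quantities. On $\mathcal{W}_k$, the variable $b_k=\pm1$ is the label, so $|Z|\leq4N_w$.

For null samples, the label at the end of a word has conditional mean $\theta_k$ given the stages, $\y_{1:k}$, the earlier labels and the filter's randomness. The terms of $Z$ are then centered and orthogonal, and $\E Z^2=O(K)$.

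For planted samples, fix the secret and put $g^*_k=[\bet_k^*-\cc_*]_1=\E[b_k|\y_{1:k}]$. Both $b_k$ and $g^*_k$ are $O(r)$. On $\mathcal{A}_k$, let $\chi_k$ be the product of the secret signs at the apparent indices. Both $\chi_k$ and $1_{\mathcal{A}_k}$ are functions of $\y_{1:k}$. Let $c_0=1-\E\tanh(1+v)>0$, with $v$ standard Gaussian. By Steps~3 and 4,
\begin{align*}
\E\,1_{\mathcal{A}_k}(g_k^*-\theta_k)\chi_k=\E\,1_{\mathcal{A}_k}(b_k-\theta_k)\chi_k=(c_0/2+o(1))\,\omega.
\end{align*}
Cauchy--Schwarz then gives
\begin{align*}
\E\,1_{\mathcal{A}_k}(b_k-\theta_k)(g^*_k-\theta_k)=\E\,1_{\mathcal{A}_k}(g^*_k-\theta_k)^2\geq(c_0^2/4-o(1))\,\omega.
\end{align*}
Next, $|g_k-g^*_k|\leq\|\hat{\bet}_k-\bet_k^*\|+(|g^*_k|-1)_+$. By Jensen's inequality and Step~4,
\begin{align*}
\E\,1_{\mathcal{A}_k}(|g_k^*|-1)_+\leq\E\,1_{\mathcal{A}_k}(|b_k|-1)_+=o(\omega).
\end{align*}
Return to $1_{\mathcal{W}_k}$, on which $|b_k-\theta_k|\leq2$, and sum over $k$. Another application of Cauchy--Schwarz yields
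\begin{align*}
\E Z\geq(c_0^2/4-o(1))K-3\sqrt{K\Reg}.
\end{align*}
Take $c_1=(c_0^2/48)^2$. If $\Reg\leq c_1K$, then $\E Z\geq c_0^2K/6$ for large $T$. The test answers ``planted'' when $Z\geq c_0^2K/12$. Since $Z\leq4N_w$ and $N_w/K\to1$ in mean square, this happens with probability at least $c_0^2/48-o(1)$ for every secret. For null samples, Chebyshev's inequality bounds the probability by $O(1/K)$. The advantage therefore exceeds $c_1$ for large $T$.
\end{proof}

\subsection{Proof of the theorem}
By \eqref{eq:nu}, we can choose $a<(1-\nu)/2$ and $b>\max\{1/\delta,\nu/\varepsilon\}$ such that $\nu<a(n-1)$ and $\nu+b<ap$. Put
\begin{align*}
t=\lceil L^{\nu}\rceil,\qquad d=\lceil L^b\rceil,\qquad K=\lfloor d^{\varepsilon t}/2\rfloor.
\end{align*}
Then \eqref{eq:parameters} holds. For large $T$, we also have $t\leq d^{\varepsilon}$, and any fixed polynomial in $T$ is smaller than $\exp(d^{\delta})$, because $b\delta>1$. Let $\Theta_T$ be the family of Lemma~\ref{lem:reduction}. A polynomial-time filter with $\max_{\Theta_T}\Reg\leq c_1K$ for infinitely many $T$ would contradict $H(\varepsilon,\delta)$. Since $c_1K\geq\exp(L^{\nu})$ for large $T$, the first claim follows.

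For the second claim, let $\hat{\pi}_k$ be the Bayesian predictive density under the uniform prior on the $2^d$ secrets. The mixture law is at least $2^{-d}$ times the law of each system. By the chain rule for Kullback--Leibler divergence, $\sum_k\E\mathsf{H}^2(\pi_k,\hat{\pi}_k)\leq d\log2$. Lemma~\ref{lem:tweedie} gives $\Reg\leq CL^3d=L^{O(1)}$.

Finally, suppose that the hypothesis holds only for constant $t$. Since $p>2/\delta$, we can choose $a<1/2$ and $1/\delta<b<ap$. For any fixed $t$, the same choices of $d$ and $K$ satisfy \eqref{eq:parameters}. Every polynomial-time filter then has $\sup_{\Theta}\Reg\geq c_1K\geq cL^{b\varepsilon t}$ for large $T$. As $t$ is arbitrary, its regret is not polylogarithmic.\hfill$\square$

\end{document}
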